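# Minimax Round Complexity of Strongly Convex Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) via over-the-air computation (AirComp) aggregates all local updates in one transmission, but exposes the model to fading and receiver noise. We determine how many rounds this costs for smooth and strongly convex objectives. Consider $N$ equally weighted devices, $E$ stochastic gradients per device and round, strong convexity $\mu$, condition number $\kappa$, and variance $\sigma^2$ of the device-averaged gradient. For small $\epsilon$, the dimension-free minimax number of rounds for reaching an optimality gap $\epsilon$ is

$$\Theta\left(\frac{\sigma^2}{\mu E\epsilon}+\Big(\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}{\mathsf{SNR}}\Big)\log\frac1\epsilon\right).$$

This holds at every signal-to-noise ratio (SNR) on the Gaussian channel. It also holds under Rayleigh fading when $\kappa\ge\log^2N$ or $\mathsf{SNR}\le1/\log N$. The upper bound comes from a hybrid analog–digital algorithm and requires neither bounded gradients nor bounded data heterogeneity. Compared with the bound of Zhu et al. for AirFedAvg, the statistical term is smaller by a factor $\kappa$, and the channel term decays exponentially in the number of rounds. The lower bound covers all randomized first-order protocols, with arbitrary coding, memory and feedback.

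## I. Introduction

Wireless networks are increasingly expected to train machine learning models on data that stay on edge devices. FL does so by repeatedly aggregating local updates at a server, which makes the uplink its bottleneck. Digital schemes with orthogonal access need radio resources proportional to the number of devices. AirComp lets the multiple-access channel add the updates [2], but the sum arrives with an error, and the power budget limits how small this error can be.

For strongly convex objectives, the effect of this error has mostly been studied for specific analog algorithms. Sery et al. [3] and Wei and Shen [4] obtained an $\mathcal O(1/T)$ gap after $T$ rounds through precoding and SNR control. Paul et al. [5] added momentum, with an error term that depends on the channel. Zhu et al. [1, Theorem 1] bounded the gap of AirFedAvg under bounded gradient dissimilarity (BGD). With a further bounded gradient (BG) assumption, their Corollary 1 gives three terms: a statistical term of order $\kappa\sigma^2/(\mu ET)$, a channel term proportional to $1/(\mathsf{SNR}\cdot T)$, and a heterogeneity term proportional to $1/T^2$. Zhang and Mou [6] come close to the noiseless statistical rate, using an auxiliary coded channel for scale information.

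Less is known about what arbitrary protocols can achieve. Jha et al. [7] and Jha [8] proved lower bounds for convex objectives and for encoders that act on the current gradient estimate. The result closest in form to ours concerns a different model. With exact gradients, error-free orthogonal links and independent unbiased compressors of relative variance $\omega$, He et al. [9] showed that the optimal number of rounds is of order $(\omega+(1+\omega/\sqrt N)\sqrt\kappa)\log(1/\epsilon)$. Our second term is this expression with $\omega=1/\mathsf{SNR}$.

Neither bound of [9] transfers to the wireless channel. Their algorithm requires the server to know the devices' control variates, whereas sending differences over a noisy channel accumulates noise [10]. Their lower bound is for linear-span algorithms facing a chosen sparsifier, whereas a wireless device may use any code.

### A. Main Contributions

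- We give an algorithm whose gap is $\mathcal O(\sigma^2/(\mu ET))$ plus an exponentially decaying term, at any fixed SNR and without BG or BGD. The uplink carries no side information.
- We prove a lower bound for all first-order protocols. Its main step turns the capacity of a single device into a bound on the Frobenius norm of a nilpotent matrix.
- The two bounds match jointly in $N$, $E$, $\kappa$, $\sigma$, $\mathsf{SNR}$ and $\epsilon$, in the regime stated in Corollary 2. They identify $1/\sqrt{\min\{N,\kappa\}}$ as the SNR threshold for noiseless accelerated convergence.

**Table I. Rounds needed for gap $\epsilon$ with equal weights.** Here $\Gamma=\sqrt\kappa+(1+\sqrt{\kappa/N})/\mathsf{SNR}$. The quantity $\ell$ is $1$ without fading and $\lceil\log_2N\rceil$ under Rayleigh fading.

| Result | Statistical term | Other terms | Scope |
|---|---|---|---|
| [1] | $\kappa\sigma^2/(\mu E\epsilon)$ | $\propto1/(\mathsf{SNR}\,\epsilon)$ and $\propto\epsilon^{-1/2}$ | upper bound, BG and BGD |
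| Theorem 1 | $\sigma^2/(\mu E\epsilon)$ | $(\Gamma+\ell)\log(1/\epsilon)$ | upper bound, any heterogeneity |
| Theorem 2 | $\sigma^2/(\mu E\epsilon)$ | $\Gamma\log(1/\epsilon)$ | lower bound, all protocols |

### B. Organization and Notation

Section II collects known tools, and Section III gives the model and the algorithm. Sections IV and V present the upper and lower bounds. Section VI discusses their scope, and Section VII concludes. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z^d$. The constants $c,C>0$, and those hidden in $\mathcal O(\cdot)$, are universal.

## II. Preliminaries

If $f$ is convex and $L$-smooth, then [11]

$$f(u)-f(\theta)-\langle\nabla f(\theta),u-\theta\rangle\ge\frac1{2L}\|\nabla f(u)-\nabla f(\theta)\|^2.\tag{1}$$

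If $X'$ is a copy of $X$ independent of $Y$, the Donsker–Varadhan inequality gives

$$\mathbb E\,\psi(X,Y)\le I(X;Y)+\ln\mathbb E\,e^{\psi(X',Y)}\qquad(\psi\ge0).\tag{2}$$

The next fact is known in statistics as data thinning [12].

**Lemma 1 (Gaussian Splitting).** *Let $W\sim\mathcal N(0,\Delta^2I)$ and $X_0,\dots,X_{m-1}\sim\mathcal N(0,m\Delta^2I)$ be independent, and let $\bar X$ be the average of the $X_i$. Then the vectors $W+X_i-\bar X$ are i.i.d. $\mathcal N(0,m\Delta^2I)$.*

*Proof.* They are jointly Gaussian, with cross-covariances $\big(\Delta^2+m\Delta^2(1_{i=l}-1/m)\big)I=m\Delta^21_{i=l}I$. ∎

**Lemma 2 (Gil' [13]).** *A strictly upper triangular matrix $H$ satisfies $\|H^j\|^2\le\|H\|_F^{2j}/j!$.*

*Proof.* Let $r_l$ be the squared norm of row $l$. For a unit vector $x$, put $s_j(i)=\sum_{l\ge i}(H^jx)_l^2$. Cauchy–Schwarz gives $s_j(i)\le\sum_{l\ge i}r_ls_{j-1}(l+1)$. Hence $s_j(1)\le\sum_{l_1<\dots<l_j}r_{l_1}\cdots r_{l_j}\le(\sum_lr_l)^j/j!$. ∎

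## III. System Model

### A. FL over Wireless Networks

A server and $N\ge2$ devices minimize $F=\sum_np_nF_n$ on $\mathbb R^d$, where $p_n>0$ and $\sum_np_n=1$. The minimizer is $\theta^\star$ and the minimum is $F^\star$. Round $t$ has three steps.

- *Step a:* Each device makes at most $E$ adaptive queries to its stochastic gradient oracle.
- *Step b:* The gains $h^t=(h_n^t)_n$ are revealed to everyone, and device $n$ transmits $x_n^t\in\mathbb R^d$. The server receives $y^t=\sum_nh_n^tx_n^t+w^t$, with independent noise $w^t\sim\mathcal N(0,\sigma_w^2I)$.
- *Step c:* The server broadcasts over an error-free downlink.

This is the model of [1], written in real form after phase compensation. A *protocol* may choose queries and transmissions as arbitrary measurable functions of the locally available information and of shared randomness. After $T$ rounds the server outputs $\hat\theta$. On every admissible instance, a protocol must satisfy

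$$\mathbb E\big[\|x_n^t\|^2\mid h^t\big]\le dP_0\quad\text{for all }n,t.\tag{3}$$

We write $\mathsf{SNR}=P_0/\sigma_w^2$. The constants in the following assumptions are known to the protocol.

**Assumption 1.** Each $F_n$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. At the initial point, $\sum_np_n\|\nabla F_n(0)\|^2\le G^2$.

**Assumption 2.** Given the past, oracle answers are unbiased and independent across devices, and those of device $n$ have variance at most $\sigma_n^2$. We write $\sigma^2=\sum_np_n^2\sigma_n^2$.

**Assumption 3.** The gains $h_n^t\ge0$ are i.i.d., with $\mathbb Eh^2\le1$ and $q:=\mathbb P(h^2\ge1/2)\ge1/2$. We put $\ell=1$ if $q=1$, and $\ell=\lceil\log_2N\rceil$ otherwise.

The constant $G$ only fixes the initial scale. Assumption 3 covers $h\equiv1$ and Rayleigh fading.

### B. AirComp-based Sum Tracking

For each transmission rule we specify a *cost*, which is an upper bound on $\|x_n^t\|^2/\sigma_w^2$ determined before $h^t$ is revealed.

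The routine $\mathrm{Sum}(u_n;s)$ repeats truncated channel inversion until every device has been heard. In attempt $i=1,2,\dots$, each device that has not yet transmitted and has $h_n^2\ge1/2$ sends $\sqrt{\beta_i}\,u_n/h_n$, where $\beta_i=i(i+1)\sigma_w^2/s^2$. Let $K$ be the last attempt. The server adds up the received vectors, each divided by its $\sqrt{\beta_i}$, and then adds its own noise $\mathcal N(0,s^2I/(K+1))$.

**Lemma 3 (Complete Aggregation).** *Given the past, the output of $\mathrm{Sum}$ is distributed as $\sum_nu_n+\mathcal N(0,s^2I)$, and $\mathbb P(K>\ell+i)\le2^{-i}$ for integers $i\ge0$. The expected total cost of device $n$ is at most $32\|u_n\|^2/s^2$.*

*Proof.* Given the gains, the noise variance is $s^2\big(\sum_{i\le K}\frac1{i(i+1)}+\frac1{K+1}\big)=s^2$. A device is still waiting at attempt $i$ with probability $(1-q)^{i-1}\le2^{1-i}$. A union bound gives the tail of $K$. The cost of a waiting device is $2i(i+1)\|u_n\|^2/s^2$, and $\sum_{i\ge1}i(i+1)2^{1-i}=16$. ∎

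The routine $\mathrm{Track}$ follows the sum of adaptively chosen vectors $a_n^0,a_n^1,\dots$ at deterministic scales satisfying $\Delta_j^2\ge\Delta_{j-1}^2/2$. It combines differential quantization [14], computation coding [2] and random linear tree codes [15], [16].

Let $a_n^{-1}=c_n^{-1}=0$ and $\delta=1/100$. Let $A_{j,i}$ be shared $d\times d$ matrices with independent entries uniform on $[0,1)$. In call $j$, device $n$ rounds $(a_n^j-c_n^{j-1})/\Delta_j$ to a nearest point $s_n^j\in\mathbb Z^d$ and sets $c_n^j=c_n^{j-1}+\Delta_js_n^j$. The server obtains, in this order,

$$Y_j=\mathrm{Sum}(s_n^j;\delta),\quad Y_j'=\mathrm{Sum}\Big(\sum_{i\le j}A_{j,i}s_n^i\bmod1;\ \delta\Big),\quad Y_j''=\mathrm{Sum}\Big(\frac{a_n^j-c_n^j}{\Delta_j};1\Big).$$

It decodes the whole history again, by choosing $\hat S_0,\dots,\hat S_j\in\mathbb Z^d$ to minimize

$$\sum_{i\le j}\Big(\|Y_i-\hat S_i\|^2+\Big|Y_i'-\sum_{l\le i}A_{i,l}\hat S_l\Big|_{\mathbb T}^2\Big).\tag{4}$$

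It returns $\hat a_j=\sum_{i\le j}\Delta_i\hat S_i+\Delta_jY_j''$.

**Lemma 4 (Tracking without Noise Accumulation).** *We have $\hat a_j=\sum_na_n^j+b_j+\Delta_jW_j''$, with $\mathbb E\|b_j\|^2\le e^{-d}\Delta_j^2$. The vector $W_j''\sim\mathcal N(0,I)$ is independent of $b_j$ and of everything preceding the call. The expected cost of call $j$ to device $n$ is $\mathcal O\big(d+\mathbb E\|a_n^j-a_n^{j-1}\|^2/\Delta_j^2\big)$.*

*Proof.* See Appendix A. ∎

### C. The AirFedAcc Algorithm

Let $\varpi=\max_n\max\{\sqrt{p_n},\,p_n^2\sigma_n^2/\sigma^2\}$, with $0/0=0$. For equal weights and variances, $\varpi=1/\sqrt N$. Set

$$m=\big\lfloor\min\{\sqrt\kappa,1/\varpi\}\big\rfloor,\quad\tau=\frac1{5\sqrt\kappa},\quad\nu=\frac1{2m},\quad\rho=\frac{m\tau}8,$$

$$\phi_j=\frac{2G^2}\mu(1-\rho)^j,\qquad v_j=\frac{\sqrt{\mu L}\,\phi_j}{32},\qquad\Delta_j^2=\frac{v_j}{md}.$$

In epoch $j$, $g_n(\theta)$ denotes the average of $EB_j$ fresh oracle answers, collected over $B_j=1+\lfloor\sigma^2/(Ev_j)\rfloor$ silent rounds. The server update is a form of Allen-Zhu's Katyusha iteration [17], with growing batches as in [18].

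**Algorithm 1 (AirFedAcc).** Start from $z_0=\bar\theta_0=\tilde\theta_0=0$. For $j=0,\dots,J-1$:

1. Device $n$ computes $a_n^j=p_ng_n(\tilde\theta_j)$, and the server obtains $\hat a_j$ from $\mathrm{Track}$. The server draws $X_0,\dots,X_{m-1}$ as in Lemma 1, with $\Delta=\Delta_j$.
2. For $i=0,\dots,m-1$, with $k=jm+i$:
   - The server broadcasts $\theta_k=\tau z_k+\nu\tilde\theta_j+(1-\tau-\nu)\bar\theta_k$.
   - Device $n$ computes $u_{n,k}=p_ng_n(\theta_k)-a_n^j$. In the next round it sends $\sqrt\beta\,u_{n,k}/(qh_n)$ if $h_n^2\ge1/2$ and is silent otherwise, where $\beta=d\sigma_w^2/v_j$. Its cost is $8d\|u_{n,k}\|^2/v_j$.
   - From the received vector $y$, the server forms $\hat g_k=\hat a_j+X_i-\bar X+y/\sqrt\beta$ and sets
   $$z_{k+1}=(1-\tau)z_k+\tau\theta_k-\frac\tau\mu\hat g_k,\qquad\bar\theta_{k+1}=\theta_k+\tau(z_{k+1}-z_k).$$
3. The server sets $\tilde\theta_{j+1}=\bar\theta_{jm+i}$, where $i\in\{0,\dots,m-1\}$ is drawn with probability proportional to $\omega_i=(1-\tau/2)^{m-1-i}$.

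The output is $\bar\theta_{Jm}$. The run starts at a random time and has a deadline, both specified in Appendix B.

**Remark 1.** The server injects the noise $X_i-\bar X$ on purpose. It converts the Gaussian snapshot error, which would otherwise persist for a whole epoch, into errors that are independent across steps.

## IV. Convergence Analysis for AirFedAcc

### A. Main Results and Analysis

**Theorem 1 (Convergence of AirFedAcc under Strong Convexity).** *Let Assumptions 1–3 hold, with $d\ge\ln\kappa$ and $0<\epsilon\le G^2/(3\mu)$. Define*

$$\Lambda=\ln\frac{G^2}{\mu\epsilon},\qquad\bar\Gamma=\sqrt\kappa+(1+\varpi\sqrt\kappa)\Big(\frac1{\mathsf{SNR}}+\ell\Big).$$

*AirFedAcc satisfies (3) and achieves $\mathbb EF(\hat\theta)-F^\star\le\epsilon$ within a deterministic number of rounds*

$$T\le C\Big(\frac{\sigma^2}{\mu E\epsilon}+\bar\Gamma\Lambda\Big).$$

*Proof.* See Appendix B. ∎

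**Corollary 1 (Optimality Gap).** *Under Assumptions 1–3 with $d\ge\ln\kappa$, for every $T\ge1$ there is a $T$-round protocol with*

$$\mathbb EF(\hat\theta)-F^\star\le\frac{3C\sigma^2}{\mu ET}+\frac{2G^2}\mu\exp\Big(-\frac T{2C\bar\Gamma}\Big).\tag{5}$$

*Proof.* Take $\epsilon=\max\{2C\sigma^2/(\mu ET),(G^2/\mu)e^{-T/(2C\bar\Gamma)}\}$. If $\epsilon\le G^2/(3\mu)$, apply Theorem 1. Otherwise output $0$, whose gap is at most $G^2/(2\mu)\le3\epsilon/2$. ∎

### B. Case Study

- **Stochastic gradients.** The only polynomial term in (5) depends on neither the SNR, the condition number nor the heterogeneity.
- **Exact gradients.** Convergence is linear at every fixed SNR, while the channel term of [1] remains of order $1/T$.
- **Rayleigh fading.** The channel term of [1] contains $\max_n|h_n^t|^{-2}$, whose mean is infinite. In (5), fading enters only through $\ell$.

## V. Lower Bound for Arbitrary Protocols

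In this section $p_n=1/N$, all $\sigma_n$ are equal, $\kappa\ge2$, and Assumption 3 holds. Let

$$\Gamma=\sqrt\kappa+\frac{1+\sqrt{\kappa/N}}{\mathsf{SNR}}.$$

**Theorem 2 (Lower Bound under Strong Convexity).** *Fix $T\ge1$ and all parameters other than $d$. For all sufficiently large even $d$, every $T$-round protocol has a quadratic instance satisfying Assumptions 1 and 2 on which*

$$\mathbb EF(\hat\theta)-F^\star\ge c\max\left\{\min\Big\{\frac{\sigma^2}{\mu ET},\frac{G^2}\mu\Big\},\ \frac{G^2}{\mu N^2\kappa^3}\,e^{-CT/\Gamma}\right\}.$$

*Proof.* See Appendix C. ∎

Let $T^\star(\epsilon)$ be the least $T$ such that, in every dimension $d\ge\ln\kappa$, some $T$-round protocol has expected gap at most $\epsilon$ on all admissible instances.

**Corollary 2 (Minimax Round Complexity).** *There is a universal $c_0>0$ such that, for $\epsilon\le c_0G^2/(\mu N^4\kappa^6)$,*

$$c\Big(\frac{\sigma^2}{\mu E\epsilon}+\Gamma\Lambda\Big)\le T^\star(\epsilon)\le C\Big(\frac{\sigma^2}{\mu E\epsilon}+(\Gamma+\ell)\Lambda\Big).$$

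*The two sides agree up to a universal factor if $q=1$, or $\kappa\ge\log^2N$, or $\mathsf{SNR}\le1/\log N$.*

*Proof.* Since $\ell\le2\sqrt N$, we have $\bar\Gamma\le3\Gamma+\ell$, and Theorem 1 gives the upper bound. For the lower bound, take $c_0=c^2$, where $c\le1/2$ is the constant of Theorem 2. The first term of that theorem forces $T\ge c\sigma^2/(\mu E\epsilon)$. The second forces $CT/\Gamma\ge\Lambda-\ln(N^2\kappa^3/c)\ge\Lambda/2$. ∎

**Remark 2.** Put $\mathsf{SNR}_0=1/\sqrt{\min\{N,\kappa\}}$. Then $\Gamma=\Theta\big(\sqrt\kappa\,(1+\mathsf{SNR}_0/\mathsf{SNR})\big)$. In the cases where Corollary 2 is tight, power above $\mathsf{SNR}_0$ saves at most a constant factor. Below it, the optimization term grows as $\mathsf{SNR}_0/\mathsf{SNR}$ for every code.

## VI. Discussions

### A. Scope of the Upper Bound

Theorem 1 concerns a new algorithm on the channel of [1], and is not a sharper analysis of AirFedAvg itself. For $T$ below the order of $\bar\Gamma$, the bound (5) is trivial, and analog bounds may be better. The constraint (3) holds in expectation, as in [1] and [8]. Our scheme uses this freedom to transmit in bursts, so peak constraints are not covered. We also do not bound the running time of the decoder (4).

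### B. Scope of the Lower Bound

The dimension in Theorem 2 grows with the number of oracle queries, as is usual for dimension-free lower bounds. Under fading, an additive gap of order $\Lambda\log N$ remains when both $\kappa<\log^2N$ and $\mathsf{SNR}>1/\log N$. We do not know whether this term is necessary.

## VII. Concluding Remarks

We characterized the high-accuracy round complexity of strongly convex over-the-air FL. Gradient noise and channel noise contribute additively, and the channel contributes only logarithmically in the accuracy. Occasional coded snapshots combined with analog gradient differences attain this complexity. Peak power constraints, efficient decoding and the low-accuracy regime remain open.

## Appendix A. Proof of Lemma 4

Let $S_i=\sum_ns_n^i$. By Lemma 3,

$$Y_i=S_i+\delta W_i,\qquad Y_i'\equiv\sum_{l\le i}A_{i,l}S_l+\delta W_i'\pmod1,\qquad Y_i''=\sum_n\frac{a_n^i-c_n^i}{\Delta_i}+W_i''.$$

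All the $W$'s are independent standard Gaussian vectors, independent of the matrices. This gives the claimed decomposition, with $b_j=\sum_{i\le j}\Delta_i(\hat S_i-S_i)$.

At the candidate $S+\eta$, the objective (4) equals

$$M(\eta)=\sum_{i\le j}\Big(\|\delta W_i-\eta_i\|^2+\Big|\delta W_i'-\sum_{l\le i}A_{i,l}\eta_l\Big|_{\mathbb T}^2\Big).$$

This expression does not involve the inputs, so their adaptivity is irrelevant.

Fix an integer sequence $\eta$ whose first nonzero block has index $j-r+1$. For each $i\ge j-r+1$, every coordinate of $\sum_{l\le i}A_{i,l}\eta_l$ contains a nonzero integer multiple of a uniform entry. Different coordinates and different $i$ use disjoint entries. These $rd$ coordinates are therefore independent and uniform modulo $1$, even given the $W$'s. For $U$ uniform on $[0,1)$ and a scalar standard Gaussian $Z$,

$$\mathbb Ee^{-|U|_{\mathbb T}^2/(4\delta^2)}\le2\delta\sqrt\pi,\qquad\mathbb Ee^{|\delta Z|_{\mathbb T}^2/(4\delta^2)}\le\sqrt2.$$

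Also, $\mathbb E\exp\big((\|\delta W_i\|^2-\|\delta W_i-\eta_i\|^2)/(4\delta^2)\big)=e^{-\|\eta_i\|^2/(8\delta^2)}$. Hence

$$\mathbb P\big(M(\eta)\le M(0)\big)\le\mathbb Ee^{(M(0)-M(\eta))/(4\delta^2)}\le e^{-1250\|\eta\|^2}(\sqrt{8\pi}\,\delta)^{rd}.$$

By Cauchy–Schwarz, $\|\sum_i\Delta_i\eta_i\|^2\le2^r\Delta_j^2\|\eta\|^2\le2^r\Delta_j^2e^{\|\eta\|^2}$. Summing over $\eta$ gives

$$\frac{\mathbb E\|b_j\|^2}{\Delta_j^2}\le\sum_{r\ge1}2^r\Big(\sqrt{8\pi}\,\delta\sum_{k\in\mathbb Z}e^{-1249k^2}\Big)^{rd}\le\sum_{r\ge1}(2\cdot0.06^d)^r\le e^{-d}.$$

Finally, $\|a_n^j-c_n^j\|\le\Delta_j\sqrt d/2$ for all $j$, so $\|s_n^j\|\le\|a_n^j-a_n^{j-1}\|/\Delta_j+2\sqrt d$. The other two inputs to $\mathrm{Sum}$ have norm at most $\sqrt d$. Lemma 3 gives the cost. ∎

## Appendix B. Proof of Theorem 1

Assume $F^\star=0$. We first analyze the run without a deadline.

### A. Gradient Error

Let $D(u,\theta)=F(u)-F(\theta)-\langle\nabla F(\theta),u-\theta\rangle$. The choice of $m$ gives $p_n\le1/m^2$, so (1) yields

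$$\sum_np_n^2\|\nabla F_n(u)-\nabla F_n(\theta)\|^2\le\frac{2L}{m^2}D(u,\theta).\tag{6}$$

It also gives $p_n^2\sigma_n^2\le\sigma^2/m$. In epoch $j$, the variances of the vectors $p_ng_n$ are therefore at most $v_j/m$ each, and sum to at most $v_j$. Splitting $u_{n,k}$ into a gradient difference and two sampling errors, we obtain

$$\mathbb E\|u_{n,k}\|^2\le\frac{6L}{m^2}\mathbb ED(\tilde\theta_j,\theta_k)+\frac{6v_j}m,\qquad\sum_n\mathbb E\|u_{n,k}\|^2\le\frac{6L}{m^2}\mathbb ED(\tilde\theta_j,\theta_k)+6v_j.\tag{7}$$

Let $\chi_n$ indicate that device $n$ transmits in step $k$. Then $\hat g_k=\nabla F(\theta_k)+b_j+\xi_k$, where

$$\xi_k=\sum_np_n\big(g_n(\theta_k)-\nabla F_n(\theta_k)\big)+\sum_n\Big(\frac{\chi_n}q-1\Big)u_{n,k}+\frac w{\sqrt\beta}+\zeta_k$$

and $\zeta_k=\Delta_jW_j''+X_i-\bar X$. By Lemmas 1 and 4, the $\zeta_k$ of epoch $j$ are i.i.d. $\mathcal N(0,v_jI/d)$.

Condition on the earlier epochs, on the $a_n^j$ and $b_j$, and on the samples, gains, channel noises and $\zeta$'s of the earlier steps of this epoch. We do not condition on $W_j''$ or the $X_i$. This fixes $z_k$, $\bar\theta_k$ and $\theta_k$, and leaves the four terms of $\xi_k$ centered and uncorrelated. Since $\mathrm{Var}(\chi_n/q)\le1$ and $d\ge\ln\kappa$,

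$$\mathbb E\|\xi_k\|^2\le9v_j+\frac{6L}{m^2}\mathbb ED(\tilde\theta_j,\theta_k),\qquad\mathbb E\|b_j\|^2\le\frac{v_j}\kappa\le5\tau v_j.\tag{8}$$

### B. Descent

Put $\Psi_k=\frac\mu2\|z_k-\theta^\star\|^2$ and $\gamma=1-\tau-\nu\ge1/4$. Since $\bar\theta_{k+1}=\tau z_{k+1}+\nu\tilde\theta_j+\gamma\bar\theta_k$, smoothness gives

$$\begin{aligned}F(\bar\theta_{k+1})\le{}&\tau\big[F(\theta_k)+\langle\nabla F(\theta_k),z_{k+1}-\theta_k\rangle\big]+\nu\big[F(\tilde\theta_j)-D(\tilde\theta_j,\theta_k)\big]\\&+\gamma\big[F(\bar\theta_k)-D(\bar\theta_k,\theta_k)\big]+\tfrac{L\tau^2}2\|z_{k+1}-z_k\|^2.\end{aligned}$$

The point $z_{k+1}$ minimizes the $\mu$-strongly convex function $\tau\langle\hat g_k,z\rangle+\frac{\tau\mu}2\|z-\theta_k\|^2+\frac{(1-\tau)\mu}2\|z-z_k\|^2$. Comparing with $z=\theta^\star$ gives

$$\tau\langle\hat g_k,z_{k+1}-\theta^\star\rangle\le\tfrac{\tau\mu}2\|\theta^\star-\theta_k\|^2+(1-\tau)\Psi_k-\Psi_{k+1}-\tfrac{(1-\tau)\mu}2\|z_{k+1}-z_k\|^2.$$

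Strong convexity gives $F(\theta_k)+\langle\nabla F(\theta_k),\theta^\star-\theta_k\rangle+\frac\mu2\|\theta^\star-\theta_k\|^2\le0$. Combining these three inequalities and using $(1-\tau)\mu-L\tau^2\ge\mu/2$, we get

$$\begin{aligned}F(\bar\theta_{k+1})+\Psi_{k+1}\le{}&\gamma F(\bar\theta_k)+\nu F(\tilde\theta_j)+(1-\tau)\Psi_k-\nu D(\tilde\theta_j,\theta_k)-\gamma D(\bar\theta_k,\theta_k)\\&-\tfrac\mu4\|z_{k+1}-z_k\|^2-\tau\langle\xi_k+b_j,z_{k+1}-\theta^\star\rangle.\end{aligned}$$

Write $z_{k+1}-\theta^\star=(z_{k+1}-z_k)+(z_k-\theta^\star)$. By Young's inequality and the centering of $\xi_k$, the last line has expectation at most

$$\frac{\tau^2}\mu\mathbb E\|\xi_k\|^2+\frac{2\tau}\mu\mathbb E\|b_j\|^2+\frac\tau2\mathbb E\Psi_k.$$

Now insert (8), and note that $6L\tau^2/(\mu m^2)\le\nu/2$ and $19\tau^2v_j/\mu\le\rho\phi_j/m$. With $P_k=\mathbb E[F(\bar\theta_k)+\Psi_k]$ and $\mathsf d_k=\mathbb E[D(\tilde\theta_j,\theta_k)+D(\bar\theta_k,\theta_k)]$, we obtain

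$$P_{k+1}\le\Big(1-\frac\tau2\Big)P_k-\Big(\nu+\frac\tau2\Big)\mathbb EF(\bar\theta_k)+\nu\,\mathbb EF(\tilde\theta_j)-\frac{\mathsf d_k}{4m}+\frac{\rho\phi_j}m.\tag{9}$$

Define

$$\Omega=\sum_i\omega_i,\qquad\Phi_j=P_{jm}+\Big(\nu+\frac\tau2\Big)\Omega\,\mathbb EF(\tilde\theta_j),\qquad\mathcal D_j=\frac1m\sum_{i=0}^{m-1}\mathsf d_{jm+i}.$$

Because $m\tau\le1/5$, we have $\omega_i\in[1/2,1]$. Moreover, both $(1-\tau/2)^m=1-\tau\Omega/2$ and $\nu/(\nu+\tau/2)=1/(1+m\tau)$ are at most $1-2\rho$. Sum (9) over the epoch with weights $\omega_i$, and use $\sum_i\omega_i\mathbb EF(\bar\theta_{jm+i})=\Omega\,\mathbb EF(\tilde\theta_{j+1})$. This gives

$$\Phi_{j+1}+\mathcal D_j/8\le(1-2\rho)\Phi_j+\rho\phi_j.\tag{10}$$

Since $\Psi_0\le F(0)\le G^2/(2\mu)$, we have $\Phi_0\le\phi_0$. Induction gives the first bound below. Dividing (10) by $\phi_{j+1}$ and telescoping gives the second:

$$\Phi_j\le\phi_j,\qquad\sum_{j<J}\frac{\mathcal D_j}{\phi_j}\le8(1+2\rho J).\tag{11}$$

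Let $J$ be the least integer with $\phi_J\le\epsilon/2$. Then $J=\mathcal O(\Lambda/\rho)$, and $1/\rho=40\sqrt\kappa/m\le80(1+\varpi\sqrt\kappa)$.

### C. Cost

Fix a device $n$, and note that $L/(mv_j)\le1/(\rho\phi_j)$. By (7), the $m$ analog steps of epoch $j$ have total expected cost at most $48d\big(1+\mathcal D_j/(\rho\phi_j)\big)$.

For $j\ge1$, the snapshot $\tilde\theta_j$ is drawn from the points $\bar\theta_k$ of epoch $j-1$, each index having probability at most $2/m$. Passing through $\theta_k$ and applying (6) twice gives

$$\mathbb E\|a_n^j-a_n^{j-1}\|^2\le\frac{24L\mathcal D_{j-1}}{m^2}+\frac{6v_{j-1}}m.$$

By Lemma 4, call $j$ of $\mathrm{Track}$ has expected cost $\mathcal O\big(d+d\,\mathcal D_{j-1}/(\rho\phi_{j-1})\big)$. For $j=0$ we have $\mathbb E\|a_n^0\|^2\le G^2/m^2+v_0/m$ and $v_0\ge G^2/16$, so the expected cost is $\mathcal O(d)$. By (11), the expected cost of the whole run is at most $C_1d\Lambda/\rho$, for a universal $C_1$.

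### D. Rounds and Power Constraint

Sampling and analog steps take $\sum_{j<J}\big((m+1)B_j+m\big)$ rounds. Since $\phi_{J-1}>\epsilon/2$, we have $\sum_{j<J}1/v_j\le64/(\rho\sqrt{\mu L}\,\epsilon)$. As $m/\rho=40\sqrt\kappa$, this number of rounds is $\mathcal O\big(\sqrt\kappa\,\Lambda+\sigma^2/(\mu E\epsilon)\big)$.

The run makes $3J$ calls to $\mathrm{Sum}$. By Lemma 3, each has $\mathbb E(4/3)^{K-\ell}\le2$ given the past. They therefore take more than $(3\ell+12)J$ rounds in total with probability at most $8^J(3/4)^{12J}\le2^{-J}$. If this allowance is exhausted, the run stops and outputs $0$. The expected gap is then at most $\Phi_J+2^{-J}\phi_0\le2\phi_J\le\epsilon$.

Let $T_0$ be the larger of this deterministic bound on the length of the run and $\lceil C_1\Lambda/(\rho\,\mathsf{SNR})\rceil$. Start the run after a shared delay that is uniform on $\{0,\dots,T_0-1\}$. Since the gains are i.i.d., the delay does not change the law of the run. The expected cost in any fixed round $t$ is thus at most $C_1d\Lambda/(\rho T_0)\le d\,\mathsf{SNR}$. This cost is independent of $h^t$, so (3) holds. The protocol ends within $2T_0$ rounds, which is the claimed bound. ∎

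## Appendix C. Proof of Theorem 2

It suffices to bound the average gap over random instances.

### A. Information Sent by One Device

Suppose that the oracle of one device, say device 1, is determined by a random element $Z$. Let $\Xi$ collect the other oracles, all protocol randomness and all gains, and suppose that $\Xi$ is independent of $Z$.

Given $(y^{<t},\Xi)$, all inputs other than $x_1^t$ are fixed. Given $Z$ as well, $y^t$ is Gaussian. Comparing its law with $\mathcal N(\sum_{n\ne1}h_n^tx_n^t,\sigma_w^2I)$, and using the chain rule and (3), gives

$$I(Z;y^{1:T},\Xi)\le\sum_{t=1}^T\frac{\mathbb E\|h_1^tx_1^t\|^2}{2\sigma_w^2}\le\frac{dT\,\mathsf{SNR}}2.\tag{12}$$

### B. Two Standard Instances

*Sampling.* Suppose $\sigma>0$. Let all $F_n(\theta)=\frac\mu2\|\theta\|^2\pm s\,\theta(1)$, with a common random sign and $s^2=\min\{G^2,\sigma^2/(4ET)\}$. The oracles add $\mathcal N(0,\sigma_n^2)$ noise to the first coordinate, where $\sigma_n^2=N\sigma^2$. There are at most $NET$ queries, so the divergence between the two transcripts is at most $2ETs^2/\sigma^2\le1/2$. By Pinsker's inequality, the sign is misjudged with probability at least $1/4$. The expected gap is therefore at least $s^2/(8\mu)$, which is the first term of the theorem.

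*One informative device.* Let $F_n=\frac\mu2\|\theta\|^2$ for $n\ge2$ and $F_1=\frac\mu2\|\theta\|^2-\langle b,\theta\rangle$, with $b$ uniform on $[-G/\sqrt d,G/\sqrt d]^d$ and exact oracles. The gap equals $\|N\mu\hat\theta-b\|^2/(2\mu N^2)$. By (12), the differential entropy of $b$ given $(y^{1:T},\Xi)$ is at least $d\ln(2G/\sqrt d)-dT\,\mathsf{SNR}/2$. It is at most $\frac d2\ln\big(2\pi e\,\mathbb E\|N\mu\hat\theta-b\|^2/d\big)$. Hence

$$\mathbb EF(\hat\theta)-F^\star\ge\frac{G^2}{\pi e\mu N^2}\,e^{-T\,\mathsf{SNR}}.\tag{13}$$

### C. Two Random Reflections

As in Arjevani and Shamir [19], we split a quadratic between two groups of devices. Here the two parts are random. We treat two cases together:

- Case I: $M=\lfloor N/2\rfloor$ and $\kappa'=\kappa$.
- Case II, used only if $\kappa\ge N$: $M=1$ and $\kappa'=\kappa/N$.

Let $R_1,R_2$ be independent and uniformly distributed among symmetric orthogonal matrices of trace zero. Put $a=\kappa'\mu/12$, and fix $b$ with $\|b\|=G$. Every device holds $\frac\mu2\|\theta\|^2-\langle b,\theta\rangle$. Choose two disjoint groups of $M$ devices, and give each device in group $r$ the additional term $\frac{Na}{2M}\langle\theta,(I-R_r)\theta\rangle$. The oracles are exact. Assumption 1 holds because $\mu+2Na/M\le\mu+L/2\le L$. With $\lambda=2+12/\kappa'$,

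$$\nabla F(\theta)=a(\lambda I-R_1-R_2)\theta-b.\tag{14}$$

Below, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, uniformly over protocols, with all other parameters fixed.

**Revealing the matrices.** We expose $R_1$ and $R_2$ by deferred decisions, in the spirit of [20]. A query in group $r$ requires one product with $R_r$. Pad the queries so that each group makes exactly $ME$ products per round, and append $R_r\hat\theta$ as a product in round $T+1$. List each group's $Q=MET+1$ products in time order, and let $t(i)$ be the round of product $i$.

For product $i$ of group $r$, let $\mathcal W$ be the orthogonal complement of $\{u_{r,l},v_{r,l}:l<i\}$. Let $u_{r,i}$ be the normalized projection of the query onto $\mathcal W$. If this projection vanishes, choose a unit vector of $\mathcal W$ by a fixed rule. Define a scalar $c_{r,i}$ and a unit vector $v_{r,i}\perp u_{r,i}$ by the first equation below. The second follows from $R_r^2=I$:

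$$R_ru_{r,i}=c_{r,i}u_{r,i}+\sqrt{1-c_{r,i}^2}\,v_{r,i},\qquad R_rv_{r,i}=\sqrt{1-c_{r,i}^2}\,u_{r,i}-c_{r,i}v_{r,i}.\tag{15}$$

Suppose inductively that, given the history, $R_r$ restricted to $\mathcal W$ is a uniform reflection of trace zero. Then $(1+c_{r,i})/2$ has a Beta law with both parameters equal to $\dim\mathcal W/4$, so $c_{r,i}=o(1)$. By invariance under the orthogonal maps of $\mathcal W$ that fix $u_{r,i}$, the vector $v_{r,i}$ is uniform on the unit sphere of $\mathcal W\cap u_{r,i}^\perp$ and independent of $c_{r,i}$. By (15), the plane spanned by $u_{r,i}$ and $v_{r,i}$ is invariant and carries trace zero. Invariance under the orthogonal maps that fix this plane pointwise continues the induction.

We may therefore generate all answers of group $r$ from independent variables $Z_r=(c_{r,i},\gamma_{r,i})_{i\le Q}$, where $\gamma_{r,i}\sim\mathcal N(0,I/d)$ and $v_{r,i}$ is the normalized projection of $\gamma_{r,i}$ onto $\mathcal W\cap u_{r,i}^\perp$. This subspace has codimension at most $2Q$ and is independent of $\gamma_{r,i}$. Hence $\|v_{r,i}-\gamma_{r,i}\|=o(1)$.

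Let $U_r$, $V_r$ and $X_r$ be the $d\times Q$ matrices with columns $u_{r,i}$, $v_{r,i}$ and $\gamma_{r,i}$. The columns of $[U_r\ V_r]$ are orthonormal, and

$$\|V_r-X_r\|_F=o(1),\qquad V_1^{\sf T}V_2=o(1),\qquad V_r^{\sf T}b=o(1).\tag{16}$$

**The interaction matrix.** Define

$$\tilde H=\begin{pmatrix}0&V_1^{\sf T}U_2\\V_2^{\sf T}U_1&0\end{pmatrix},\qquad\|\tilde H\|\le1.$$

If $t(l)\le t(i)$, then $u_{2,l}$ is independent of $\gamma_{1,i}$, because the transmission of round $t(i)$ has not yet taken place. So $\langle v_{1,i},u_{2,l}\rangle=o(1)$, and likewise with the groups exchanged. Let $H$ be $\tilde H$ with all these entries set to zero. Then $H=\tilde H+o(1)$. After sorting the indices by round, $H$ is strictly upper triangular, and $H^{T+1}=0$.

In Case II, $U_2$ is a function of $(y^{1:T},\Xi)$, where $\Xi$ includes $Z_2$. For an independent copy $X_1'$ of $X_1$, the variable $d\|X_1'^{\sf T}U_2\|_F^2$ is chi-squared with $Q^2$ degrees of freedom. By (2) and (12),

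$$\frac d4\,\mathbb E\|X_1^{\sf T}U_2\|_F^2\le\frac{dT\,\mathsf{SNR}}2+\frac{Q^2\ln2}2.$$

The same bound holds with the groups exchanged. By Markov's inequality and (16), $\|H\|_F^2\le17T\,\mathsf{SNR}$ with probability at least $2/3$ for large $d$. On this event, Lemma 2 and $j!\ge(j/e)^j$ give $\|H^j\|\le e^{-5j}$ for all $j\ge17e^{11}T\,\mathsf{SNR}$.

Put $K=T$ in Case I and $K=\lfloor17e^{11}T\,\mathsf{SNR}\rfloor$ in Case II. In both cases, for large $d$ and with probability at least $3/5$,

$$\|H^j\|\le2\quad(j\le K),\qquad\|H^j\|\le e^{-5j}\quad(j>K).$$

Write $\lambda=2\cosh\omega$ with $\omega>0$, so that $\omega\le\sqrt{12/\kappa'}<3.5$. Then $I-\lambda H+H^2=(I-e^\omega H)(I-e^{-\omega}H)$. Expanding both inverses as finite series gives

$$\|(I-\lambda H+H^2)^{-1}\|\le\sum_{j\ge0}(j+1)e^{j\omega}\|H^j\|\le2(K+1)^2e^{K\omega}+1\le S,\tag{17}$$

where $S:=3\kappa'e^{6K/\sqrt{\kappa'}}$. The last step uses $K+1\le\sqrt{\kappa'}\,e^{K/\sqrt{\kappa'}}$.

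**The output has a large gradient.** Since $\hat\theta$ was appended to both lists, $\hat\theta=U_r\alpha_r+V_r\beta_r$ for $r=1,2$. Put $\alpha=(\alpha_1,\alpha_2)$, $\beta=(\beta_1,\beta_2)$ and $g=\nabla F(\hat\theta)$. Write $\approx$ for equality up to an error of norm $o(1)(\|\hat\theta\|+G)$. By (15), $R_r\hat\theta\approx V_r\alpha_r+U_r\beta_r$. Together with (16), this gives

$$\beta_1=V_1^{\sf T}\hat\theta\approx V_1^{\sf T}U_2\alpha_2,\qquad V_1^{\sf T}R_1\hat\theta\approx\alpha_1,\qquad V_1^{\sf T}R_2\hat\theta\approx V_1^{\sf T}U_2\beta_2,$$

and the same relations hold with the groups exchanged. Thus $\beta\approx H\alpha$, and (14) yields

$$\frac1a\begin{pmatrix}V_1^{\sf T}g\\V_2^{\sf T}g\end{pmatrix}\approx\lambda\beta-\alpha-H\beta\approx-(I-\lambda H+H^2)\alpha.$$

We have $2\|\hat\theta\|^2=\|\alpha\|^2+\|\beta\|^2$ and $\|H\|\le1+o(1)$, and $S$ does not depend on $d$. Hence (17) gives

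$$\|\hat\theta\|\le\frac{\sqrt2\,S\|g\|}a+o(1)(\|\hat\theta\|+G).$$

On the other hand, (14) and $\lambda+2\le16$ give $G\le\|g\|+16a\|\hat\theta\|$. So for large $d$, with probability at least $1/2$, we have $G\le33S\|g\|+G/2$. By (1), $F(\hat\theta)-F^\star\ge\|g\|^2/(2L)$. Therefore

$$\mathbb EF(\hat\theta)-F^\star\ge\frac{cG^2}{\mu\kappa^3}\,e^{-12K/\sqrt{\kappa'}}.\tag{18}$$

### D. Combining the Bounds

Case I of (18), the bound (13), and Case II of (18) give exponential lower bounds whose time constants are of order $\sqrt\kappa$, $1/\mathsf{SNR}$ and $\sqrt{\kappa/N}/\mathsf{SNR}$, respectively. The third exceeds the second only when $\kappa>N$, where Case II is available. The largest of the three is at least $\Gamma/3$, which proves the second term of the theorem. ∎
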